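\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}

\title{The Asymptotic Minimum Broadcast Rate of Event-Based Distributed Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how often the sensors of a network must broadcast in order to estimate the state of a linear time-invariant (LTI) Gaussian system. Yan, Mo, and Ishii gave an event-based estimator that is lossless, meaning that the local estimates average exactly to the Kalman estimate, and proved it stable when the Mahler measure of the system is below a threshold set by the graph Laplacian. We determine the least communication that a lossless estimator needs as the tolerated mean square error $D$ tends to infinity. For every detectable system with nondegenerate noises and every strongly connected graph, the minimum number of broadcasts per step is $(2\gamma+o(1))/\ln D$, where $\gamma$ is the value of a deterministic scheduling problem. If $\gamma=0$, then either the minimum has order $D^{-1/(2d-1)}$ for an explicit integer $d$, or no communication is needed. The lower bounds allow nonlinear processing, randomization, messages of any size, and signaling by silence. They are attained by an estimator that is designed offline from the model and the graph, needs no spectral condition, and accepts any triggering rule with bounded triggering error. We also find the constant that replaces $\gamma$ when losslessness is not required. For two classes of systems on undirected graphs, $\gamma$ is expressed through domination numbers.
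\end{abstract}

\section{Introduction}
In distributed state estimation, every sensor of a network has to track the state of a dynamical system from its own measurements and the messages of its neighbors. Broadcasts consume energy, so both the accuracy of the estimates and the number of broadcasts matter.

The problem is well understood when the sensors communicate at every step. Besides consensus-based Kalman filters \cite{olfati}, there are distributed observers for every detectable system on every strongly connected graph \cite{park,wang,mitra}. Mitra \textit{et al.} \cite{aoi} treat time-varying graphs by keeping the freshest available information, and Alexandru \textit{et al.} \cite{alexandru} study schemes that exchange only scalars. Another line of work writes the steady-state Kalman filter as a sum of local filters \cite{mo}. Yan \textit{et al.} \cite{yan21} fuse these filters so that the average of the local estimates equals the Kalman estimate at all times. We call an estimator with this property \emph{lossless}.

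Event-based strategies aim to save broadcasts. Battistelli \textit{et al.} \cite{battistelli} prove the stability of an event-triggered filter that exchanges covariance information, and Liu \textit{et al.} \cite{liu} guarantee positive inter-event times for continuous-time observers. The closest work to ours is that of Yan, Mo, and Ishii \cite{source}. Their event-based estimator is lossless, and it is stable for a general class of triggering rules on an undirected graph, provided that
\begin{equation}\label{eq:mahler}
\prod_j|\lambda_j^u(A)|<\frac{1+\mu_2/\mu_m}{1-\mu_2/\mu_m}.
\end{equation}
Here $\lambda_j^u(A)$ are the unstable eigenvalues of the system, and $\mu_2,\mu_m$ are the extreme nonzero eigenvalues of the Laplacian. The condition comes from the synchronization result of You and Xie \cite{you}. The theorems of \cite{source} do not bound the number of broadcasts, and thus leave open how much communication can be saved.

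Optimal trade-offs are known in related settings. Chakravorty and Mahajan \cite{chakravorty} solve the case of a scalar source and a single link. Li \textit{et al.} \cite{li} find the high-SNR error exponent of a noiseless system over Gaussian channels that are used at every step. Farazi \textit{et al.} \cite{farazi} bound the age of information of multi-hop broadcast schedules. Such age bounds do not directly limit an event-based estimator, whose silence also carries information. To our knowledge, the minimum broadcast rate for a general system on a general network has not been determined. Our contributions are the following.

1) For every detectable system and every strongly connected directed graph, we construct a stable lossless estimator whose broadcast rate can be made arbitrarily small, and we bound its error (Theorem~\ref{thm:stable}). Condition \eqref{eq:mahler} is not needed. As in \cite{source}, any triggering rule with bounded triggering error is allowed.

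2) Our main result (Theorem~\ref{thm:main}) shows that, for nondegenerate noises, this estimator is asymptotically optimal among all lossless estimators. As the tolerated error $D$ grows, the minimum rate is $(2\gamma+o(1))/\ln D$, where $\gamma$ can be approximated to any accuracy by finitely many linear programs. When $\gamma=0$, we find the rate up to a constant factor. We also obtain the constant $\gamma^\circ$ for estimators that need not be lossless.

3) For two classes of systems on undirected graphs, we show that $\gamma$ is $\ln\rho(A)$ times a number given by connected or weakly connected dominating sets (Theorem~\ref{thm:graph}). In the first example of \cite{source}, losslessness asymptotically doubles the necessary rate.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:index} decomposes the Kalman filter and defines $\gamma$. The estimator is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Sections~\ref{sec:graph} and \ref{sec:examples} evaluate $\gamma$, and Section~\ref{sec:conclusion} concludes. Two longer proofs are given in the appendices.

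\textit{Notations}: The spectral radius of $X$ is $\rho(X)$, and $\|X|_{\W}\|$ is the operator norm of its restriction to a subspace $\W$. The $i$-th unit vector is $\mathbf e_i$. A random signal is \emph{stable} if its second moment is bounded uniformly in time. Unless stated otherwise, $c$ is a positive constant that depends only on the system, the filter gains, and the graph; it may change at each occurrence. We write $f\asymp g$ if $f/g$ lies between two such constants for large arguments.

\section{Problem Formulation}\label{sec:problem}
\subsection{System setup}
A set $\V=\{1,\dots,m\}$ of $m\ge2$ sensors observes the system
\begin{equation}
x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),
\end{equation}
with $x(k)\in\R^n$. Let $y$, $C$, and $v$ stack the $y_i$, $C_i$, and $v_i$. The vectors $x(0)$, $w(k)$, $v(k)$, $k\ge0$, are independent, zero-mean, and Gaussian. The covariances of $w(k)$ and $v(k)$ are $Q$ and $R$. The sensors communicate over a directed graph $\mathcal G$, in which $\mathcal N_i$ is the set of sensors whose broadcasts reach $i$.

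\begin{assumption}\label{as:basic}
The pair $(A,C)$ is detectable, and $\mathcal G$ is strongly connected.
\end{assumption}
\begin{assumption}[Nondegenerate noises]\label{as:noise}
$Q>0$ and $R>0$.
\end{assumption}

Assumption~\ref{as:basic} is in force throughout. Assumption~\ref{as:noise} is used only for lower bounds.

We choose coordinates such that $A=\diag(A_u,A_s)$, where the eigenvalues of $A_u\in\R^{n_u\times n_u}$ have modulus at least one and $\rho(A_s)<1$. Accordingly, $x=\col(x^u,x^s)$, $w=\col(w^u,w^s)$, and $C_i=[C_i^u\;\,C_i^s]$. Let $J=\col(I_{n_u},0)\in\R^{n\times n_u}$. We suppose that $n_u\ge1$, since otherwise no communication is needed for stability. Note that $\|A_u^{-t}\|$ grows at most polynomially in $t\geq 0$.

\subsection{Centralized benchmark: Kalman filter}
Fix a gain $K=[K_1,\dots,K_m]$ such that $F\triangleq A-KCA$ satisfies $\rho(F)<1$, and let
\begin{equation}
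\hat x(k+1)=F\hat x(k)+Ky(k+1),\qquad \hat x(0)=0.
\end{equation}
The case of main interest is the steady-state Kalman gain, which has this property under the two assumptions. All results hold for any such $K$.

\subsection{Event-based estimators and their broadcast rate}
The \emph{view} of sensor $i$ at time $k$ consists of a common random seed that is independent of the system, the measurements $y_i(0),\dots,y_i(k)$, and all messages broadcast in $\mathcal N_i$ before time $k$, with their senders and times. An \emph{estimator} is any family of measurable rules by which each sensor, from its current view, forms an estimate $\breve x_i(k)$ and decides whether and what to broadcast. Messages may have any size. The estimator is \emph{lossless} if, for every $k$,
\begin{equation}\label{eq:lossless}
\frac1m\sum_{i=1}^m\breve x_i(k)=\hat x(k)\quad\text{almost surely}.
\end{equation}
With $e_i(k)=\breve x_i(k)-x(k)$, its \emph{error} and its \emph{rate} are respectively
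\begin{equation*}
\limsup_{k\to\infty}\max_i\E\|e_i(k)\|^2,\qquad
\limsup_{k\to\infty}\frac1k\E[\text{number of broadcasts by all sensors before }k].
\end{equation*}
Let $r(D)$ be the infimum of the rates of lossless estimators with error at most $D$. Let $r^\circ(D)$ be the same infimum over all estimators. We aim to determine their behavior as $D\to\infty$.

\section{A Decomposition of Kalman Filter and Its Communication Index}\label{sec:index}
\subsection{Local filters}
Let $\U_i\subseteq\R^{n_u}$ be the unobservable subspace of $(A_u,C_i^u)$. It is invariant under $A_u$ and $A_u^{-1}$, and detectability gives $\bigcap_i\U_i=\{0\}$. Let $E_i$ have orthonormal rows and kernel $\U_i$. The pair $(A_i,\bar C_i)=(E_iA_uE_i^T,C_i^uE_i^T)$ is observable, so we can fix $\Lambda_i$ with $\rho(A_i-\Lambda_i\bar C_i)<1$. Starting from zero, sensor $i$ runs
\begin{equation}\label{eq:filters}
\begin{aligned}
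\xi_i(k+1)&=F\xi_i(k)+K_iy_i(k+1),\\
\zeta_i(k+1)&=A_i\zeta_i(k)+\Lambda_i\big(y_i(k)-\bar C_i\zeta_i(k)\big).
\end{aligned}
\end{equation}
The second filter is absent if $\U_i=\R^{n_u}$. The first is a form of the decomposition in \cite{mo,yan21,source}. Define
\begin{equation}
M_i=\sum_{l\ge0}F^lK_iC_i^uA_u^{-l},\qquad G_i=J-mM_i,\qquad G=[G_1,\dots,G_m].
\end{equation}

\begin{lemma}\label{lem:local}
The following statements hold:
\begin{enumerate}
\item $\hat x(k)=\sum_i\xi_i(k)$, $\sum_iG_i=0$, and $M_i\U_i=\{0\}$.
\item The signals $\zeta_i-E_ix^u$ and $m\xi_i+G_ix^u-x$ are stable.
\end{enumerate}
\end{lemma}
\begin{proof}
The first and third claims of 1) follow from the definitions. Since $KCJ=J-FJA_u^{-1}$, the series for $\sum_iM_i$ telescopes to $J$, which gives the second.

The signal $\zeta_i-E_ix^u$ evolves with the matrix $A_i-\Lambda_i\bar C_i$ and is driven by the stable signals $w^u$, $x^s$, and $v_i$. Next, $M_iA_u=FM_i+K_iC_i^uA_u$. Hence $\varepsilon_i=\xi_i-M_ix^u$ satisfies
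\begin{equation}\label{eq:eps}
\varepsilon_i(k+1)=F\varepsilon_i(k)+(K_iC_i^u-M_i)w^u(k)+K_i\big(C_i^sx^s(k+1)+v_i(k+1)\big)
\end{equation}
and is stable. Finally, $m\xi_i+G_ix^u-x=m\varepsilon_i-\col(0,x^s)$.
\end{proof}

A lossless estimator must therefore add to $m\xi_i$ a correction close to $G_ix^u$, and the $m$ corrections must cancel exactly. We next measure how well a given pattern of broadcasts allows this.

\subsection{Broadcast words}
A \emph{word} is a finite sequence $\omega=(S_1,\dots,S_q)$ of nonempty subsets of $\V$, called letters. A letter represents a set of sensors that broadcast at the same step. The \emph{cost} of the word is $|\omega|=\sum_l|S_l|$. The set of sensors from which $i$ has heard is $H_i(\omega)=H_i^q$, where
\begin{equation}\label{eq:H}
H_i^0=\{i\},\qquad H_i^l=H_i^{l-1}\cup\bigcup_{j\in S_l\cap\mathcal N_i}H_j^{l-1}.
\end{equation}
Inserting letters can only enlarge these sets. A word is \emph{complete} if $H_i(\omega)=\V$ for all $i$. Gathering along a spanning in-tree and then spreading along a spanning out-tree gives a complete word of singletons. We fix such a word $\omega_c$, with cost $\ell\le2m-2$.

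Let $\bA=I_m\otimes A_u$, and write $p=\col(p_1,\dots,p_m)$ with $p_i\in\R^{n_u}$. We associate with $\omega$ two $\bA$-invariant subspaces:
\begin{equation}
\begin{aligned}
\W(\omega)&=\{p:\;p_i-p_j\in\U_j\text{ for all }i\text{ and all }j\in H_i(\omega)\},\\
\W^\circ(\omega)&=\{p:\;p_i\in\U_j\text{ for all }i\text{ and all }j\in H_i(\omega)\}.
\end{aligned}
\end{equation}
To interpret the first, suppose that each sensor $j$ sees the state shifted by its own vector $p_j$. If $p\in\W(\omega)$, everything that sensor $i$ hears is consistent with the single shift $p_i$. Equivalently, $p\in\W(\omega)$ if and only if
\begin{equation}\label{eq:hop}
p_i-p_j\in\bigcap_{h\in H_j^{l-1}}\U_h\quad\text{whenever }j\in S_l\cap\mathcal N_i.
\end{equation}
Necessity holds because $H_j^{l-1}\subseteq H_i(\omega)\cap H_j(\omega)$. Conversely, \eqref{eq:hop} gives $p_i-p_h\in\U_h$ for $h\in H_i^l$ by induction on $l$.

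For integers $t\ge0$, let
\begin{equation}
g_\omega(t)=\|G\bA^t|_{\W(\omega)}\|,\qquad g^\circ_\omega(t)=\|\bA^t|_{\W^\circ(\omega)}\|,\qquad f_\omega(t)=\sum_{l=0}^tg_\omega(l)^2.
\end{equation}
If $\omega$ is complete, then $\W(\omega)=\{p:p_1=\dots=p_m\}$ and $\W^\circ(\omega)=\{0\}$, so $g_\omega$ and $g_\omega^\circ$ vanish. Every quantity derived from $g$ has a counterpart derived from $g^\circ$, which we mark by $\circ$. Lemmas~\ref{lem:growth} and \ref{lem:index} hold for these counterparts with the same proofs.

\begin{lemma}\label{lem:growth}
If $g_\omega\not\equiv0$, there are $a=a(\omega)\in[0,\ln\rho(A)]$ and an integer $d=d(\omega)\ge1$ such that $g_\omega(t)\le c(1+t)^{d-1}e^{at}$. Moreover, $f_\omega(t)\asymp t^{2d-2}e^{2at}$ if $a>0$, and $f_\omega(t)\asymp t^{2d-1}$ if $a=0$.
\end{lemma}
\begin{proof}
Let $\bar A$ be the map induced by $\bA$ on the quotient of $\W(\omega)$ by its subspace $\{p:G\bA^tp=0\ \forall t\}$. Set $a=\ln\rho(\bar A)$, and let $d$ be the largest size of a Jordan block of $\bar A$ with an eigenvalue of modulus $e^a$. Then $\|\bar A^t\|\asymp t^{d-1}e^{at}$ and $g_\omega(t)\le c\|\bar A^t\|$. The quotient is observable, so $\|\bar A^t\|^2\le c\sum_{l<mn_u}g_\omega(t+l)^2$. Summing over $t$ gives the claims. The constants are uniform in $\omega$ because only finitely many subspaces $\W(\omega)$ occur.
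\end{proof}

We set $a(\omega)=0$ if $g_\omega\equiv0$. Inserting letters cannot increase $a(\omega)$. Its largest value is thus $a_0\triangleq a(\emptyset)$, where $\emptyset$ is the empty word.

\subsection{The communication index}
A \emph{timetable} on $[0,L]$ is a word whose letters are assigned nondecreasing real times in $[0,L]$. Let $\omega(u,v)$ be the word of the letters with times in the open interval $(u,v)$. The timetable is \emph{admissible} if
\begin{equation}\label{eq:adm}
(v-u)\,a\big(\omega(u,v)\big)\le1\quad\text{for all }0\le u<v\le L.
\end{equation}
Let $\Gamma(L)$ be the least cost of an admissible timetable, and let $\ell_0=\min\{|\omega|:a(\omega)=0\}\le\ell$.

\begin{lemma}\label{lem:index}
The \emph{communication index} $\gamma\triangleq\lim_{L\to\infty}\Gamma(L)/L$ exists, and
\begin{equation}\label{eq:Gamma}
\gamma L-\ell\le\Gamma(L)\le\gamma L\quad\text{for all }L>0.
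\end{equation}
Moreover, $a_0\le\gamma\le a_0\ell_0$. If $a(\cdot)$ takes only the values $0$ and $a_0$, then $\gamma=a_0\ell_0$.
\end{lemma}
\begin{proof}
If $a_0=0$, then $\Gamma\equiv0$. Otherwise, placing a cheapest word with $a=0$ at every multiple of $1/a_0$ is admissible, so $\Gamma(L)\le(a_0L+1)\ell_0$. An admissible timetable can be cut into two admissible ones. Two admissible ones can be joined by placing $\omega_c$ at the junction. Hence
\[
\Gamma(L)+\Gamma(L')\le\Gamma(L+L')\le\Gamma(L)+\Gamma(L')+\ell .
\]
Fekete's lemma gives the limit. The bounds $h\Gamma(L)\le\Gamma(hL)\le h(\Gamma(L)+\ell)$ for integers $h\to\infty$ give \eqref{eq:Gamma}. Finally, every open interval longer than $1/a_0$ must contain a word with $a<a_0$. Such a word costs at least $1$, and at least $\ell_0$ in the two-valued case.
\end{proof}

\begin{remark}
For a fixed word with times $t_1,\dots,t_q$, put $t_0=0$ and $t_{q+1}=L$. Then \eqref{eq:adm} amounts to the linear inequalities $(t_{l'}-t_l)\,a(S_{l+1},\dots,S_{l'-1})\le1$ for $l<l'$. Only words of cost at most $a_0\ell L$ matter. By \eqref{eq:Gamma}, finitely many linear programs thus give $\gamma$ within $\ell/L$.
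\end{remark}

\section{An Event-Based Lossless Implementation of Kalman Filter}\label{sec:alg}
\subsection{Framework of the estimator}
We keep the separation of local filtering from fusion that is used in \cite{source}. In the fusion phase, the sensors forward their freshest samples, an idea taken from \cite{aoi}.

A \emph{schedule} is a deterministic sequence of sets $S(k)\subseteq\V$, possibly empty. Only the sensors in $S(k)$ may broadcast at time $k$. We write $\omega[s,k)$ for the word formed by the nonempty sets among $S(s),\dots,S(k-1)$. The schedule is \emph{$N$-complete} if every word $\omega[k,k+N)$ is complete.

A \emph{record} is a triple $(\phi,s,\theta)$. Here $\phi$ is a row of some $E_j$, $s$ is a time stamp, and the value $\theta\in\R$ approximates $\phi x^u(s)$. At time $k$, sensor $i$ collects its previous list, the records delivered to it at time $k-1$, and one new record for each row of $E_i$. The new records have stamp $k$ and take their values from $\zeta_i(k)$. The sensor scans all these records by decreasing stamp, breaking ties by a fixed rule that ignores the values. It keeps a record if its row is linearly independent of the rows already kept. The resulting list $\mathcal L_i(k)$ has at most $n_u$ records.

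The rows and stamps in all lists are determined by the schedule. Only the values have to be sent. Padded with zeros, they form the message $\Delta_i(k)\in\R^{n_u}$.

\subsection{The class of triggering rules}
Let $\widehat\Delta_j(k)$ be any prediction of $\Delta_j(k)$ computed from the earlier broadcasts of sensor $j$. Fix $\hbar\ge0$. A sensor $j\in S(k)$ may use any triggering rule under which it stays silent only if
\begin{equation}\label{eq:trigger}
\|\Delta_j(k)-\widehat\Delta_j(k)\|^2\le\hbar .
\end{equation}
This is the boundedness requirement of \cite{source}. The schedule $S(k)\equiv\V$ is $(m-1)$-complete and leaves all decisions to the triggering rule.

For $j\in S(k)\cap\mathcal N_i$, each record in $\mathcal L_j(k)$ gives a \emph{delivery} $\sigma$ from $j$ to $i$ at time $k$, with the same row $\phi_\sigma$ and stamp $s_\sigma$. Its value $\theta_\sigma$ is read from $\Delta_j(k)$ if $j$ broadcasts, and from $\widehat\Delta_j(k)$ otherwise. In both cases, $i$ and $j$ know $\theta_\sigma$ exactly at time $k+1$. Let $\chi_{h\sigma}$ be $1$ if sensor $h$ is the receiver of $\sigma$, $-1$ if it is the sender, and $0$ otherwise. The estimator is given in Algorithm~\ref{alg:main}, where $Y_\sigma(k)\in\R^n$ are deterministic weights to be designed.

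\begin{algorithm}[h]
\caption{Update of sensor $i$ at time $k$}\label{alg:main}
1: (Phase I) Compute $\xi_i(k)$ and $\zeta_i(k)$ by \eqref{eq:filters}.\\
2: (Phase II) Form the list $\mathcal L_i(k)$.\\
3: Summing over the deliveries made before time $k$, output
\begin{equation}\label{eq:est}
\breve x_i(k)=m\xi_i(k)+\sum_\sigma\chi_{i\sigma}Y_\sigma(k)\theta_\sigma .
\end{equation}
4: If $i\in S(k)$ and the triggering rule fires, broadcast $\Delta_i(k)$.
\end{algorithm}

\section{Estimation Performance and Rate Analysis}\label{sec:analysis}
\subsection{Stability of local estimators}
We first check that the short lists retain the directions that matter. For a delivery $\sigma$ from $j$ to $i$, let $\psi_\sigma(p)=\phi_\sigma(p_i-p_j)$.

\begin{lemma}\label{lem:list}
For $0\le s\le k$, the following statements hold:
\begin{enumerate}
\item The rows in $\mathcal L_i(k)$ with stamp at least $s$ have the common kernel $\bigcap_{j\in H_i(\omega[s,k))}\U_j$.
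\item The functionals $\psi_\sigma$ of the deliveries made before $k$ with stamp at least $s$ have the common kernel $\W(\omega[s,k))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scanning by decreasing stamp preserves the span of the rows with stamp at least $s$. For $k=s$, these are the rows of $E_i$. Claim 1) follows by induction on $k$ from \eqref{eq:H}. A delivery with stamp at least $s$ is made at a time at least $s$. Applying 1) to the sender at that time and using \eqref{eq:hop} gives 2).
\end{proof}

The next lemma supplies the weights. It is proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Let $X$ be a square matrix whose eigenvalues have modulus at least one, and let $\Psi$ be a finite set of linear functionals. For $N\ge1$ and $\Psi_0,\dots,\Psi_N\subseteq\Psi$, let $\W_t$ be the common kernel of $\Psi_0\cup\dots\cup\Psi_t$. Suppose that every $\W_t$ is $X$-invariant and that a matrix $B$ vanishes on $\W_N$. Then there are vectors $Y_{t,\psi}$ such that
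\[
Bp=\sum_{t=0}^N\sum_{\psi\in\Psi_t}Y_{t,\psi}\,\psi(X^{-t}p)\ \ \forall p,\qquad
\sum_{t,\psi}\|Y_{t,\psi}\|\le cN^c\Big(\|B\|+\max_{t\le N}\|BX^t|_{\W_t}\|\Big),
\]
where $c$ depends only on $X$, $\Psi$, and the number of rows of $B$.
\end{lemma}

\begin{theorem}\label{thm:stable}
Suppose that Assumption~\ref{as:basic} holds and that the triggering rules satisfy \eqref{eq:trigger}. Then Algorithm~\ref{alg:main} is lossless. Moreover:
\begin{enumerate}
\item For every $N$-complete schedule, there are weights such that every $e_i$ is stable and, for $k\ge N$,
\begin{equation}\label{eq:bound}
\E\|e_i(k)\|^2\le c(1+\hbar)N^c\Big(1+\max_{0\le t\le N}g_{\omega[k-t,k)}(t)^2\Big).
\end{equation}
\item For every $N\ge\ell n_u$, there is a stable lossless version of the algorithm in which each broadcast carries one entry of $\Delta_i$. Its rate is at most $\ell n_u/N$, and its error is at most $c(1+\hbar)(1+f_\emptyset(N))$.
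\end{enumerate}
\end{theorem}
\begin{proof}
Since $\sum_i\chi_{i\sigma}=0$, Lemma~\ref{lem:local} gives \eqref{eq:lossless} for every measurement sequence.

1) Use zero weights for $k<N$. For $k\ge N$, apply Lemma~\ref{lem:weights} with $X=\bA$ and $B=G$. Let $\Psi_t$ consist of the functionals of the deliveries made before $k$ with stamp $k-t$. By Lemma~\ref{lem:list}, $\W_t=\W(\omega[k-t,k))$, and $G$ vanishes on $\W_N$ by completeness. Assign each $Y_{t,\psi}$ to one delivery with this stamp and functional, and give all other deliveries weight zero. Taking $p=\mathbf e_i\otimes x^u(k)$ yields
\[
G_ix^u(k)=\sum_\sigma\chi_{i\sigma}Y_\sigma(k)\phi_\sigma A_u^{s_\sigma-k}x^u(k).
\]
Therefore,
\begin{equation}\label{eq:err}
e_i(k)=\big(m\xi_i+G_ix^u-x\big)(k)+\sum_\sigma\chi_{i\sigma}Y_\sigma(k)\big(\theta_\sigma-\phi_\sigma A_u^{s_\sigma-k}x^u(k)\big).
\end{equation}
The first term is stable. Consider a value $\theta$ with row $\phi$ and stamp $s\ge k-N$. It started as an entry of some $\zeta_j(s)$. By \eqref{eq:trigger}, it has changed by at most $\sqrt\hbar$ in each of at most $N$ deliveries. Also, $A_u^{s-k}x^u(k)-x^u(s)=\sum_{l=1}^{k-s}A_u^{-l}w^u(s+l-1)$. With Lemma~\ref{lem:local}, this gives
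\begin{equation}\label{eq:record}
\E|\theta-\phi A_u^{s-k}x^u(k)|^2\le c(1+\hbar)N^c .
\end{equation}
Minkowski's inequality in \eqref{eq:err} and the bound on the weights prove \eqref{eq:bound}. The right side of \eqref{eq:bound} is bounded in $k$, because $g_\omega\le g_\emptyset$.

2) Schedule the $l$-th letter of $\omega_c$ at the times $hN+(l-1)n_u$, $h=0,1,\dots$. A triggered sensor sends the entries of its message over $n_u$ consecutive steps. Each message has fully arrived by the time of the next letter, so the senders can compute the same lists as in Algorithm~\ref{alg:main}.

Use zero weights for $k<\ell n_u$. Otherwise, let $k'\le k$ be the latest time of the form $hN+\ell n_u$. Apply the argument of 1) to the complete window $[k'-\ell n_u,k')$, with $B=G\bA^{k-k'}$. This matrix vanishes on $\{p_1=\dots=p_m\}$. The window length does not depend on $N$, so the weights have total norm at most $c\|B\|=c\,g_\emptyset(k-k')$. The sum in \eqref{eq:est} thus differs from $G_iA_u^{k-k'}x^u(k')$ by a term with second moment at most $c(1+\hbar)f_\emptyset(N)$. Finally,
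\[
G_ix^u(k)-G_iA_u^{k-k'}x^u(k')=\sum_{l=0}^{k-k'-1}G_iA_u^lw^u(k-1-l)
\]
has second moment at most $cf_\emptyset(N)$, since its terms are independent.
\end{proof}

\subsection{The minimum broadcast rate}
We now turn to arbitrary estimators. Let $\Omega[s,k)$ be the random word formed by the broadcasts that actually occur at times $s,\dots,k-1$. The following lemma shows that $f_\omega$ limits the accuracy even when the broadcast times depend on the data. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{as:basic} and \ref{as:noise} hold. For every word $\omega$ and $\eta\in(0,1)$, there is $\kappa=\kappa(\omega,\eta)$ with the following property. For every lossless estimator, all $1\le s\le k$, and all $\delta\ge1$ with $f_\omega(k-s)\ge\kappa\delta^2$,
\begin{equation}\label{eq:key}
\Pr\Big(\Omega[s,k)=\omega\ \text{ and }\ \max_i\|e_i(k)\|\le\delta\Big)<\eta .
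\end{equation}
The same holds for every estimator if $f_\omega$ is replaced by $f^\circ_\omega$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:basic} and \ref{as:noise} hold.
\begin{enumerate}
\item The minimum rates satisfy
\begin{equation}
\lim_{D\to\infty}r(D)\ln D=2\gamma,\qquad\lim_{D\to\infty}r^\circ(D)\ln D=2\gamma^\circ .
\end{equation}
For any fixed $\hbar$, Algorithm~\ref{alg:main} with periodic schedules attains the first limit.
\item If $\gamma=0$ and $G\ne0$, then $r(D)\asymp D^{-1/(2d-1)}$ with $d=d(\emptyset)$. This order is attained with scalar messages.
\item If $G=0$, then $r(D)=0$ for all large $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Upper bounds in 1).} Fix an integer $L\geq 1$ and an admissible timetable on $[0,L]$ of cost $\Gamma(L)$. Discard any letters at the endpoints, place $\omega_c$ at time $0$, and repeat with period $L$. An open interval either contains a copy of $\omega_c$ or lies within one period. Hence \eqref{eq:adm} holds on all of $[0,\infty)$. Let $q$ be the number of letters per period. Their cost is at most $\gamma L+\ell$.

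Let $T$ be a large integer. Number the letters of each period by $l=0,\dots,q-1$, and schedule a letter with number $l$ and time $\tau$ at step $\lfloor T\tau\rfloor+l$. For large $T$, these steps increase strictly. The schedule is then $2TL$-complete, and the rate is at most $(\gamma+\ell/L)/T$.

The window $[k-t,k)$ contains every letter with $k-t<T\tau<k-q$. By \eqref{eq:adm},
\[
t\,a\big(\omega[k-t,k)\big)\le T+qa_0 .
\]
By Lemma~\ref{lem:growth} and \eqref{eq:bound}, the error is at most $c_L(1+\hbar)T^ce^{2T}$, where $c_L$ does not depend on $T$. For $T=\lfloor\frac12\ln D-\sqrt{\ln D}\rfloor$ and large $D$, this is below $D$. Thus $\limsup r(D)\ln D\le2(\gamma+\ell/L)$, and we let $L\to\infty$.

For $r^\circ$, build the schedule from $a^\circ$ and change only the output \eqref{eq:est}. Apply Lemma~\ref{lem:weights} with $N=2TL$, $X=A_u$, $B=J$, and $\Psi_t$ the rows with stamp $k-t$ in $\mathcal L_i(k)$. By Lemma~\ref{lem:list}, $\W_N=\{0\}$ and $\|JA_u^t|_{\W_t}\|\le g^\circ_{\omega[k-t,k)}(t)$. Let $\breve x_i(k)$ be the resulting weighted sum of the values in $\mathcal L_i(k)$. Since $x-Jx^u$ is stable, \eqref{eq:record} gives \eqref{eq:bound} with $g^\circ$ in place of $g$. The rest of the argument is unchanged.

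\textit{Lower bounds in 1).} We may suppose that $\gamma>0$. Fix a large integer $\nu$ and put
\[
\beta=\frac1{\nu+1+a_0},\qquad n_*=\gamma\nu^2\beta-\ell>0,\qquad b=\Big\lceil\frac{\ln D}{2\nu}\Big\rceil .
\]
Take a lossless estimator with error at most $D$. Divide time into blocks of $b$ steps, and group the blocks into frames of $\nu^2$ blocks. Ignoring finitely many frames, we have $\E\|e_i(k)\|^2\le2D$ for all $i$ and $k$. Call a string of $h$ consecutive blocks in a frame \emph{overdue} if its word $\omega$ of actual broadcasts satisfies $h\,a(\omega)>\nu+1$.

Suppose that a frame has no overdue string. Assign the time $(u-\frac12)\beta$ to all letters of its $u$-th block. This gives a timetable on $[0,\nu^2\beta]$. An open interval that contains exactly $h\ge0$ of these $\nu^2$ times has length at most $(h+1)\beta$, and its word satisfies
\[
(h+1)\beta\,a(\omega)\le\beta(\nu+1+a_0)=1 .
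\]
The timetable is therefore admissible. By \eqref{eq:Gamma}, the frame contains at least $n_*$ broadcasts.

Consequently, a frame with fewer than $n_*$ broadcasts has an overdue string whose word costs less than $n_*$. The possible positions, lengths $h$, and words $\omega$ of such a string form a finite set that does not depend on $D$. For each choice, $a(\omega)>0$, and Lemma~\ref{lem:growth} gives, for large $D$,
\[
f_\omega(hb)\ge c\,e^{2a(\omega)hb}\ge c\,D^{1+1/\nu}.
\]
Fix $\eta\in(0,1)$ and let $\delta^2=D^{1+1/(2\nu)}$. For large $D$, Lemma~\ref{lem:key} applies. With Markov's inequality, it bounds the probability of this choice by $\eta+2mD/\delta^2$. As $\eta$ is arbitrary, each frame contains at least $n_*$ broadcasts with probability $1-o(1)$ as $D\to\infty$, uniformly over the estimators. It follows that $r(D)\ge(1-o(1))n_*/(\nu^2b)$, and so
\[
\liminf_{D\to\infty}r(D)\ln D\ge\frac{2n_*}{\nu}=\frac{2\gamma\nu}{\nu+1+a_0}-\frac{2\ell}{\nu}.
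\]
Now let $\nu\to\infty$. The same argument with $a^\circ$ and $f^\circ$ applies to all estimators and gives the bound for $r^\circ$.

\textit{Proof of 2).} Lemmas~\ref{lem:growth} and \ref{lem:index} give $a_0=0$ and $f_\emptyset(t)\asymp t^{2d-1}$. The upper bound follows from part 2) of Theorem~\ref{thm:stable} with $N\asymp D^{1/(2d-1)}$. For the lower bound, apply Lemma~\ref{lem:key} with $\omega=\emptyset$, $\eta=1/4$, and $\delta^2=8mD$. Let $t$ be the least integer with $f_\emptyset(t)\ge\kappa\delta^2$, so that $t\asymp D^{1/(2d-1)}$. For large $k$, Markov's inequality gives $\Pr(\max_i\|e_i(k)\|>\delta)\le1/4$. Hence $[k-t,k)$ contains a broadcast with probability at least $1/2$, and the rate is at least $1/(2t)$.

\textit{Proof of 3).} By Lemma~\ref{lem:local}, the estimates $\breve x_i=m\xi_i$ are lossless and have stable errors.
\end{proof}

\begin{remark}
When $\gamma>0$, no use of data-dependent timing improves the leading constant over a periodic schedule. The sharp constant is reached with messages of size $n_u$. The scalar version in Theorem~\ref{thm:stable} reaches error $D$ at a rate of at most $(2\ell n_ua_0+o(1))/\ln D$. Since $a_0\le\gamma$, it loses at most a factor $\ell n_u$ asymptotically.
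\end{remark}

\begin{remark}
Our schedule and weights are designed offline from the whole graph, whereas the gain in \cite{source} depends on the graph only through $\mu_2$ and $\mu_m$. Also, Theorem~\ref{thm:main} concerns low rates. We do not claim a smaller error than that of \cite{source} when the sensors broadcast at almost every step.
\end{remark}

\section{The Communication Index of Undirected Networks}\label{sec:graph}
Let $\mathcal G$ be undirected. Its connected domination number $\operatorname{cd}(\mathcal G)$ is the least size of a set that induces a connected subgraph and contains a neighbor of every other vertex. A set $S$ is \emph{weakly connected dominating} if the edges that meet $S$ form a connected spanning subgraph \cite{dunbar}.

\begin{theorem}\label{thm:graph}
Suppose that Assumption~\ref{as:basic} holds, $\mathcal G$ is undirected, and $\alpha\triangleq\ln\rho(A)>0$.
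\begin{enumerate}
\item We have $\gamma^\circ\le\gamma\le(m-1+\operatorname{cd}(\mathcal G))\alpha$. Both are equalities if every sensor $h$ is indispensable, in the sense that $A_u$ has an eigenvalue of modulus $\rho(A)$ on $\bigcap_{j\ne h}\U_j$.
\item Suppose that $\U_j=\{0\}$ for the sensors in a set $\mathcal O$ and $\U_j=\R^{n_u}$ for the others. Suppose also that
\begin{equation}\label{eq:unbalanced}
\limsup_{t\to\infty}\Big\|\sum_{j\in U}G_jA_u^t\Big\|^{1/t}=\rho(A)\quad\text{for all }\emptyset\ne U\subsetneq\V .
\end{equation}
Then $\gamma/\alpha$ is the least size of a weakly connected dominating set $S$ such that every component of the subgraph induced by $S$ meets $\mathcal O$. In particular, if $\mathcal O=\V$, then $\gamma/\alpha$ is the weakly connected domination number, while $\gamma^\circ=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The least cost of a complete word is $m-1+\operatorname{cd}(\mathcal G)$. This is the e-mail gossip number of Harary and Raghavachari \cite{harary}, and we recall the argument. One can gather at a vertex of a minimum connected dominating set with $m-1$ broadcasts, and then spread through that set. Conversely, split the letters of a complete word into singletons, which keeps it complete. Every sensor must appear. Let $h$ be the one whose first appearance is last, so that at least $m-1$ letters precede it. The sensors that broadcast after hearing from $h$, including $h$, form a connected dominating set.

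Lemma~\ref{lem:index} now gives the upper bound on $\gamma$. Next, let $p$ have a single nonzero block $p_i\in\bigcap_{j\in H_i(\omega)}\U_j$. Then $p\in\W(\omega)$, and $G\bA^tp=JA_u^tp_i$ because $M_i\U_i=\{0\}$. Hence $g^\circ_\omega\le g_\omega$ and $\gamma^\circ\le\gamma$. If all sensors are indispensable, then $a^\circ(\omega)=\alpha$ for every incomplete word. The two-valued case of Lemma~\ref{lem:index} gives the equalities.

2) Given $\omega$, let $S$ consist of the sensors $j$ such that $j\in S_l$ and $H_j^{l-1}\cap\mathcal O\ne\emptyset$ for some $l$. Then $|S|\le|\omega|$. A member of $S\setminus\mathcal O$ has a neighbor that qualified for $S$ at an earlier letter, so every component induced by $S$ meets $\mathcal O$. Conversely, every set with this property arises from a word of cost $|S|$, in which its members broadcast in breadth-first order from $S\cap\mathcal O$.

By \eqref{eq:hop}, $p\in\W(\omega)$ if and only if $p_i=p_j$ on every edge that meets $S$. If $S$ is weakly connected dominating, then $g_\omega\equiv0$. Otherwise, the spanning subgraph formed by these edges has a component $U\ne\V$. Taking $p$ constant on $U$ and zero elsewhere, we obtain $a(\omega)=\alpha$ from \eqref{eq:unbalanced}. Lemma~\ref{lem:index} gives $\gamma$. If $\mathcal O=\V$, then $\W^\circ(\emptyset)=\{0\}$ and $\gamma^\circ=0$.
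\end{proof}

For $n_u=1$, condition \eqref{eq:unbalanced} reads $\sum_{j\in U}M_j\ne\frac{|U|}{m}J$. It says that no proper group of sensors contributes exactly its proportional share to the Kalman estimate.

\section{Examples}\label{sec:examples}
In both examples, $K$ is the steady-state Kalman gain.

\subsection{Example 1}
Take the first example of \cite{source}, with its unstable eigenvalue $1.1$ replaced by any $\lambda>1$. Four sensors form a ring, $A=\diag(0.9,\lambda)$, $Q=0.5I$, and $R=2I$. The rows of $C$ are $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$. With unit edge weights, \eqref{eq:mahler} requires $\lambda<3$.

Since $C^TR^{-1}C$ is diagonal, so are the steady-state filtering covariance and $F$. The entry of $M_j$ in the unstable coordinate is thus proportional to $(C_j^u)^2$. These entries sum to one, so the corresponding entries of $G_1,\dots,G_4$ are $1,-\frac13,-\frac13,-\frac13$. Hence \eqref{eq:unbalanced} holds. In part 2) of Theorem~\ref{thm:graph}, $\mathcal O=\{2,3,4\}$, and the two neighbors of sensor $1$ form a smallest set $S$. Without losslessness, one broadcast by a neighbor of sensor $1$ gives $a^\circ=0$, so $\gamma^\circ=\ln\lambda$. For every $\lambda>1$, we conclude that
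\[
r(D)\sim\frac{4\ln\lambda}{\ln D},\qquad r^\circ(D)\sim\frac{2\ln\lambda}{\ln D}.
\]
For $\lambda=1$, part 2) of Theorem~\ref{thm:main} gives $r(D)\asymp1/D$ instead.

\subsection{Example 2}
Let $A=\diag(\lambda_1,\dots,\lambda_m)$ with all $\lambda_h>1$, and let $C=Q=R=I$. Then $M_h=\mathbf e_h\mathbf e_h^T$. On a path with $m\ge3$ and $\lambda_h\equiv\lambda$, part 1) of Theorem~\ref{thm:graph} gives $\gamma=\gamma^\circ=(2m-3)\ln\lambda$. With unit edge weights, \eqref{eq:mahler} covers only $\lambda^m<1/\cos(\pi/m)$.

On the complete graph, $a(\omega)$ is the largest $\ln\lambda_h$ among the sensors absent from $\omega$, and it is zero if none is absent. A timetable is thus admissible exactly when no sensor $h$ is silent for longer than $1/\ln\lambda_h$. Hence $\gamma=\sum_h\ln\lambda_h$, which is the logarithm of the Mahler measure.

\section{Conclusion}\label{sec:conclusion}
For detectable systems with nondegenerate noises on strongly connected graphs, we have determined the minimum broadcast rate of lossless distributed estimation as the tolerated error grows. The result is asymptotically exact when the communication index is positive, and it is exact up to a constant factor otherwise. The sharp constant in the latter case remains open, as does the trade-off at a fixed error level.

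\appendices
\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Fix $p$, and put
\[
p^t=X^{-t}p,\qquad\|p\|_*=\max_{t\le N,\ \psi\in\Psi_t}|\psi(p^t)|,\qquad d_t=\dist(p^t,\W_t),
\]
where an empty maximum is zero. We first show that $d_t\le cN^c\|p\|_*$.

Two seminorms with the same kernel on a finite-dimensional space are equivalent, and $\Psi$ has finitely many subsets. Hence
\[
d_0\le c\|p\|_*,\qquad d_t\le c\big(\dist(p^t,\W_{t-1})+\|p\|_*\big).
\]
Call $t$ a break if $t=0$ or $\W_t\ne\W_{t-1}$. For $t\ge1$, let $t'$ be the last break before $t$. Then $\W_{t-1}=\W_{t'}$, and this subspace is invariant under $X^{-1}$. Therefore $\dist(p^t,\W_{t-1})\le\|X^{t'-t}\|d_{t'}$, and
\[
d_t\le cN^c\big(d_{t'}+\|p\|_*\big).
\]
The subspaces decrease, so the number of breaks after $0$ is at most the order of $X$. Iterating over them proves the bound on $d_t$.

Let $\Pi_t$ be the orthogonal projection onto $\W_t$, and let $B_t=BX^t\Pi_t$. Then $B_N=0$. Put $Z_0=B-B_0$ and $Z_t=B_{t-1}X-B_t$ for $t\ge1$. Each $Z_t$ vanishes on $\W_t$; for $t\geq 1$, this holds because $X\W_t=\W_t\subseteq\W_{t-1}$. Since $Xp^t=p^{t-1}$, the sum $\sum_{t=0}^NZ_tp^t$ telescopes to $Bp$. Thus
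\[
\|Bp\|\le\sum_{t=0}^N\|Z_t\|d_t\le cN^c\Big(\|B\|+\max_t\|B_t\|\Big)\|p\|_* .
\]
Each row of $B$ therefore defines a functional on the subspace of vectors $(\psi(X^{-t}p))_{t,\psi}$, with this bound in the maximum norm. The Hahn--Banach theorem extends it to the whole space with the same norm, which is the sum of the absolute values of its coefficients. Collecting the coefficients of all rows gives the vectors $Y_{t,\psi}$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We assemble one execution from several others, in such a way that no sensor notices. Combining such a cut-and-paste argument with a Ramsey-type theorem goes back to the work of Chandra, Furst, and Lipton \cite{cfl} on multiparty protocols. Here the executions share their word, but their broadcast times may differ. The following lemma handles this point. In it, the estimator, the seed, and the times $s\le k$ are fixed, and an \emph{input} is any measurement sequence $y(0),\dots,y(k)$.

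\begin{lemma}\label{lem:paste}
Consider inputs that coincide before time $s$ and produce the same word $\Omega[s,k)=\omega$.
\begin{enumerate}
\item Suppose that two of them agree at all sensors in a set $H$. If $j\in S_l$ and $H_j^{l-1}\subseteq H$, then the $l$-th letter occurs at the same time under both inputs, and $j$ sends the same message in it.
\item Suppose that $y^{(1)},\dots,y^{(m)}$ are such inputs, with $y_j^{(i)}=y_j^{(j)}$ whenever $j\in H_i(\omega)$. Define $y^*$ by $y^*_j=y_j^{(j)}$. Then, up to time $k$, each sensor $i$ has the same view under $y^*$ as under $y^{(i)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $t_l$ and $t_l'$ be the times of the $l$-th letter under the two inputs. We use induction on $l$, and by symmetry suppose that $t_l\le t_l'$. Under either input, a message sent to $j$ during $[s,t_l)$ belongs to a letter $l'<l$. Every $h\in S_{l'}\cap\mathcal N_j$ with $l'<l$ has $H_h^{l'-1}\subseteq H_j^{l-1}\subseteq H$. By induction, its message and its time are the same under both inputs. Since $j\in H$, sensor $j$ has the same view at time $t_l$ under both.

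Under the second input, $j$ therefore sends the same message at time $t_l$, in some letter $l'\le l$. If $l'<l$, then $j\in S_{l'}$, and induction gives $t'_{l'}=t_{l'}<t_l$, a contradiction. Hence $t_l'=t_l$.

2) Let $j\in\mathcal N_i$. The inputs $y^{(i)}$ and $y^{(j)}$ both equal $y^*$ on $H=H_i(\omega)\cap H_j(\omega)$. Every letter $S_l$ that contains $j$ has $H_j^{l-1}\subseteq H$. By 1), sensor $j$ broadcasts the same messages at the same times before $k$ under these two inputs.

We now use induction on time. If the claim holds before time $\tau\le k$, then under $y^*$ each $j\in\mathcal N_i$ has so far broadcast as under $y^{(j)}$, and hence as under $y^{(i)}$. As $y_i^*=y_i^{(i)}$, the claim holds at time $\tau$.
\end{proof}

We also need the multidimensional Szemer\'edi theorem of Furstenberg and Katznelson.

\begin{lemma}[\cite{fk}]\label{lem:fk}
For every $m$ and $\eta>0$, there is $N_0$ such that every subset of $\{1,\dots,N_0\}^m$ with at least $\eta N_0^m/2$ elements contains points $z,z+h\mathbf e_1,\dots,z+h\mathbf e_m$ for some nonzero integer $h$.
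\end{lemma}

We can now prove Lemma~\ref{lem:key}. Let $\mathcal E$ be the event in \eqref{eq:key}, let $t=k-s$, and suppose that $\Pr(\mathcal E)\ge\eta$. We show that $f_\omega(t)/\delta^2$ is bounded by a constant independent of the estimator and of $s$, $k$, and $\delta$.

\textit{Choice of a perturbation.} For $p(0),\dots,p(t)\in\W(\omega)$, let
\[
\pi(l)=\sum_{l'=0}^{l}\bA^{l-l'}p(l')\in\W(\omega).
\]
The map $(p(0),\dots,p(t))\mapsto G\pi(t)$ has squared Frobenius norm at least $f_\omega(t)$ and rank at most $mn$. We can thus fix these vectors so that
\begin{equation}\label{eq:pi}
\sum_l\|p(l)\|^2\le1,\qquad\|G\pi(t)\|^2\ge f_\omega(t)/(mn).
\end{equation}
Take $N_0$ from Lemma~\ref{lem:fk}, and let $\epsilon=\eta/(2N_0\sqrt m\,\|Q^{-1/2}\|)$. For $z\in\{1,\dots,N_0\}^m$, the \emph{$z$-shift} of an outcome adds $\epsilon\sum_iz_ip_i(l)$ to $w^u(s-1+l)$ for $l=0,\dots,t$. It leaves the seed, $x(0)$, and all other noises unchanged. The shift adds $\epsilon\sum_iz_i\pi_i(l)$ to $x^u(s+l)$, and it does not affect the measurements before time $s$.

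\textit{Finding $m+1$ outcomes in $\mathcal E$.} Each shift has Euclidean norm at most $\epsilon N_0\sqrt m$. By Pinsker's inequality, it changes the law of the outcome by at most $\frac12\epsilon N_0\sqrt m\,\|Q^{-1/2}\|=\eta/4$ in total variation. The expected fraction of points $z$ for which the shifted outcome lies in $\mathcal E$ is therefore at least $3\eta/4$. With positive probability, this fraction is at least $\eta/2$.

Consider also the finitely many inputs in which each sensor takes its measurements from some shifted outcome, possibly a different one for each sensor. Each such input is the original input plus a deterministic vector. Since $R>0$, the original input has an everywhere positive density, and it is independent of the seed. Hence, almost surely, \eqref{eq:lossless} holds at time $k$ for all these inputs.

Fix an outcome with both properties. By Lemma~\ref{lem:fk}, there are $z$ and $h\ne0$ such that its shifts by $z,z+h\mathbf e_1,\dots,z+h\mathbf e_m$ all lie in $\mathcal E$. We mark them by the superscripts $(0),(1),\dots,(m)$. Then
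\begin{equation}\label{eq:shift}
\begin{aligned}
x^{(i)}(s+l)-x^{(0)}(s+l)&=\epsilon hJ\pi_i(l),\\
y_j^{(i)}(s+l)-y_j^{(0)}(s+l)&=\epsilon hC_j^u\pi_i(l).
\end{aligned}
\end{equation}

\textit{Lossless estimators.} Since $\pi(l)\in\W(\omega)$, \eqref{eq:shift} gives $y_j^{(i)}=y_j^{(j)}$ for $j\in H_i(\omega)$. By part 2) of Lemma~\ref{lem:paste}, sensor $i$ outputs $\breve x_i^{(i)}(k)$ under the input $y^*$. The filter $\xi_i$ depends only on $y_i$, so the centralized estimate under $y^*$ is $\sum_i\xi_i^{(i)}(k)$. Subtracting \eqref{eq:lossless} for $y^{(0)}$ from \eqref{eq:lossless} for $y^*$ gives
\[
\sum_i\big(\breve x_i^{(i)}(k)-\breve x_i^{(0)}(k)\big)=m\sum_i\big(\xi_i^{(i)}(k)-\xi_i^{(0)}(k)\big).
\]
By \eqref{eq:eps}, $\xi_i^{(i)}(k)-\xi_i^{(0)}(k)=\epsilon h(M_i\pi_i(t)+b_i)$, where
\[
b_i=\sum_{l=0}^tF^{t-l}(K_iC_i^u-M_i)p_i(l),\qquad\|b_i\|\le c .
\]
Together with \eqref{eq:shift}, this yields
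\[
\sum_i\big(e_i^{(i)}(k)-e_i^{(0)}(k)\big)=\epsilon h\Big(m\sum_ib_i-G\pi(t)\Big).
\]
All $m+1$ outcomes lie in $\mathcal E$, so the left side has norm at most $2m\delta$. As $|h|\ge1$ and $\delta\ge1$, \eqref{eq:pi} gives $f_\omega(t)\le mn(2m/\epsilon+c)^2\delta^2$. Any $\kappa$ larger than this coefficient proves the first claim.

\textit{General estimators.} Repeat the construction with $\W^\circ(\omega)$ and the identity matrix in place of $\W(\omega)$ and $G$, without using \eqref{eq:lossless}. Now $y^{(i)}$ and $y^{(0)}$ agree on $H_i(\omega)$. By part 1) of Lemma~\ref{lem:paste}, sensor $i$ receives the same messages at the same times under both inputs, and so it outputs the same estimate. By \eqref{eq:shift}, $\epsilon\|\pi_i(t)\|\le2\delta$ for every $i$. Hence $f^\circ_\omega(t)\le mn\|\pi(t)\|^2\le4m^2n\delta^2/\epsilon^2$, which proves the second claim. \qed

\end{document}
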